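# A Two-Squares Proof of the Regret Bound for the Active Perception Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the active perception game of He, Tao, Spasojevic, Kumar and Chaudhari, a robot learns to correct erroneous estimates of information gain while seeing the true gain only where it goes. Their main theorem bounds the expected regret of the corrected estimates by $O(T^{3/4})$. We prove this theorem, with its explicit constants, by expanding a sum of two squares. The proof has one lemma, uses no regret theorem, and makes no reduction to full information. It holds against an adaptive environment and a competitor chosen in hindsight. A three-line argument then gives their bounds on the regret of active perception, with the factors 2 and 4 replaced by 1.

## I. INTRODUCTION

An exploring robot chooses its next viewpoints by estimating how much it would learn from them. These estimates come from an incomplete map and are often wrong. He et al. [1] let the robot learn a correction online. They show that its expected regret against the best correction in hindsight is $O(T^{3/4})$ over $T$ episodes [1, Thm. 4.2].

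Their proof identifies the update with *follow the regularized leader*, bounds its full-information regret, and transfers that bound to bandit feedback. It uses five lemmas, an intermediate theorem, and two further lemmas from [3]. We instead follow two numbers: the sum $S$ of the robot's gradient estimates and the error $M$ in that sum. The quantity $S^2+M^2$ controls the regret against every competitor at once, and its expected increase cancels the robot's own linearized loss.

This paper makes two contributions:

- We prove the main theorem of [1] for the same learning rate and randomization level, with a slightly smaller bound (Section IV-A and Appendix A).
- We derive both active perception bounds of [1] from one inequality, with better constants and against arbitrary feasible paths (Section IV-B and Appendix B).

### A. Related Work

*1) Active perception:* The game, the algorithm and the theorem are from [1], whose analysis follows the notes [3], [4]. The revised version [2] keeps the same proof structure. In both versions, the passage to bandit feedback rests on the unbiasedness of the estimated losses. This suffices for a competitor fixed in advance. When the gains depend on where the robot has been, however, the best competitor is random and a further argument is needed. Our proof covers this case.

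*2) Online convex optimization:* The update is an instance of Nesterov's dual averaging [5]. McMahan [6] surveys its analysis with decreasing rates. We borrow the linearization of the loss from Zinkevich [7], and the use of a quadratic potential is classical [8]. Importance weighting with uniform exploration is standard for adversarial bandits [9].

*3) Competitors chosen in hindsight:* The closest arguments are those for noisy gradients and a random competitor. They have three parts: a deterministic regret theorem for the estimated gradients, a transfer to the true gradients, and a separate bound on the correlation between competitor and noise. The last part uses either a second-moment estimate, as in Flaxman, Kalai and McMahan [10], or the auxiliary "ghost" learner of Nemirovski et al. [11] (see also [12]). Our $S^2$ is the dual averaging potential, and our $M^2$ is the potential that a ghost learner would have, so neither ingredient is new. Our simplification is to add them at the outset. One expansion then replaces all three parts, with no auxiliary learner and no separate estimate of the noise.

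## II. PROBLEM FORMULATION

There are $T$ episodes. Each has $N$ candidate viewpoints, and a path has $n$ positions. As in the analysis of [1], each visit returns one gain in $[0,\beta]$.

**Definition 2.1 (Active Perception Game):** In episode $i=1,\dots,T$:

0) Nature chooses a nonempty set of feasible paths in $\{1,\dots,N\}^n$. For each position $j$ and candidate $a$, it chooses a true gain $I_{i,j,a}$ and an erroneous gain $\tilde I_{i,j,a}$, both in $[0,\beta]$. It reveals the paths and $\tilde I$.
1) The robot forms predictions $\hat I_{i,j,a}$, plans a feasible path, and visits a random perturbation $(y_{i,1},\dots,y_{i,n})$ of that path.
2) The robot receives $I_{i,j,y_{i,j}}$ for each $j$.

Nature may use the entire past. It may even delay its choice of the true gains at position $j$ until just before $y_{i,j}$ is drawn. A gain can therefore depend on earlier views in the same episode.

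## III. ACTIVE PERCEPTION ALGORITHM

We restate the algorithm analyzed in [1, Sec. IV-B].

### A. Information Gain Prediction

Partition $[0,\beta]$ into $b$ bins. A *subgroup* $(j,k)$ consists of a position and a bin, and has its own correction $\delta_{i,j,k}$. When $\tilde I_{i,j,a}$ lies in bin $k$, the prediction is

$$\hat I_{i,j,a}=\tilde I_{i,j,a}+\delta_{i,j,k}.$$

When a subgroup is fixed, we drop $j$ and $k$. Let $A_i$ be the set of candidates in the subgroup in episode $i$. For $a\in A_i$, define the residual and the sign

$$z_{i,a}=I_{i,j,a}-\tilde I_{i,j,a}\in[-\beta,\beta],\qquad 
s_{i,a}=\begin{cases}+1,& z_{i,a}>\delta_i,\\-1,& z_{i,a}\le\delta_i.\end{cases}$$

### B. Informative Path Planning

A planner returns a feasible path $\pi(\hat I)$. Independently at each position, with probability $\tau$, the robot replaces the planned candidate by a uniformly random one.

Let $\mathbb E_i$ denote expectation conditional on everything determined just before $y_{i,j}$ is drawn, including Nature's hidden choices. The conditional probability that $y_{i,j}=a$ is

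$$p_{i,a}=(1-\tau)\,\mathbb 1\{a=\pi(\hat I)_j\}+\tau/N\ \ge\ \tau/N .$$

### C. Combined Algorithm

Define

$$g_i=\sum_{a\in A_i}s_{i,a},\qquad d_i=\sum_{a\in A_i}\frac{\mathbb 1\{y_{i,j}=a\}}{p_{i,a}}\,s_{i,a}.$$

The robot can compute $d_i$, which is the negative of a subgradient of the importance-weighted loss [1, Eq. (13)]. At most one term of $d_i$ is nonzero, so

$$\mathbb E_i\,d_i=g_i,\qquad \mathbb E_i\,d_i^2=\sum_{a\in A_i}\frac1{p_{i,a}}\le\frac{N|A_i|}{\tau}. \tag{1}$$

Starting from $\delta_1=0$, the robot applies the update [1, Eq. (16)],

$$\delta_{i+1}=\frac{\eta_i}{\eta_{i-1}}\,\delta_i+\frac{\eta_i}{2}\,d_i .$$

Dividing by $\eta_i$ and summing gives

$$\delta_{i+1}=\frac{\eta_i}{2}S_i,\qquad S_i=d_1+\dots+d_i,\qquad S_0=0. \tag{2}$$

The learning rate is $\eta_i=\beta/\sqrt i$, as in [1, Thm. 4.1]. The value of $\eta_0$ does not affect the algorithm, and we take $\eta_0=\beta$.

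**Remark 3.1:** The pseudocode in [1] differs from the algorithm analyzed there in two ways. It sets the rate by a counter, and it omits the weights $1/p_{i,a}$. Appendix C shows that the theorem also holds with the counter and that it is false without the weights.

## IV. ANALYSIS

### A. Regret for Online Prediction with Bandit Feedback

**Definition 4.1 (Prediction Regret):** The loss of the best competitor and the regret of subgroup $(j,k)$ are

$$\bar L(j,k)=\min_{u\in\mathbb R}\sum_{i=1}^T\sum_{a\in A_i}|z_{i,a}-u|,\qquad
R(j,k)=\sum_{i=1}^T\sum_{a\in A_i}|z_{i,a}-\delta_i|-\bar L(j,k).$$

Their sums over all subgroups are $\bar L$ and $R$. These losses count every candidate, visited or not.

Our only lemma, Lemma A.1, states that

$$\mathbb E\,R(j,k)\le\mathbb E\left[\frac{2\beta^2}{\eta_T}+\frac12\sum_{i=1}^T\eta_{i-1}d_i^2\right]. \tag{3}$$

**Theorem 4.1 (Main Theorem):** Let $\tau=T^{-1/4}$. For every planner, every strategy of Nature and every subgroup,

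$$\mathbb E\,R(j,k)\ \le\ \beta N^2T^{3/4}+2\beta\sqrt T\ \le\ N\beta\big(NT^{3/4}+T^{1/4}\big)+\beta T^{3/4}. \tag{4}$$

The overall regret satisfies $\mathbb E\,R\le n\beta\big(N^2T^{3/4}+2b\sqrt T\big)=O(T^{3/4})$.

*Proof:* By (1) and (3),

$$\mathbb E\,R(j,k)\le2\beta\sqrt T+\frac{N}{2\tau}\sum_{i=1}^T\eta_{i-1}\,\mathbb E|A_i| .$$

Since $\sum_{i=1}^T i^{-1/2}\le2\sqrt T-1$, we have $\sum_{i=1}^T\eta_{i-1}\le2\beta\sqrt T$. The first inequality in (4) now follows from $|A_i|\le N$, and the second from $2\sqrt T\le T^{1/4}+T^{3/4}$. For the overall bound, sum the display over $j$ and $k$. At each position, the sizes $|A_i|$ of the $b$ bins add up to $N$. ∎

**Remark 4.1:** The right side of (4) is exactly the bound of [1, Thm. 4.2]. That constant refers to one subgroup, as its derivation shows and as [2] makes explicit. In our overall bound, the leading term does not depend on the number of bins.

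### B. Regret Bound for Active Perception

In episode $i$, the value of a path $x$ under a table of gains $J$ is $v(x,J)=\sum_jJ_{i,j,x_j}$. Let $\pi^*(J)$ be a feasible path of largest value. As in [1], we suppress the episode index in $v$.

**Theorem 4.2 (Active Perception Regret):** Suppose that $\mathbb E\,R\le\alpha$ and $\mathbb E\,\bar L\le\alpha'$. Suppose also that $v(\pi(\hat I),\hat I)\ge\gamma\,v(\pi^*(\hat I),\hat I)$ in every episode. Then for any feasible paths $x^1,\dots,x^T$, even ones chosen in hindsight,

$$\mathbb E\sum_{i=1}^T\Big[v(x^i,I)-v(\pi(\hat I),I)\Big]\le\alpha+\alpha'+(1-\gamma)\,\mathbb E\sum_{i=1}^Tv(\pi^*(\hat I),\hat I).$$

The proof is in Appendix B.

**Remark 4.2:** Take $x^i=\pi^*(\bar I)$, where $\bar I$ is the best competitor's prediction. This gives [1, Thm. 4.4] with $\alpha+\alpha'$ in place of $4(\alpha+\alpha')$. The last term is printed there without the expectation and the sum over episodes that its proof produces. Taking also $\pi=\pi^*$ and $\gamma=1$ gives [1, Thm. 4.3] without its factor 2.

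These theorems, like ours, concern the planned path. Each random replacement costs at most $\beta$, so the visited paths lose at most a further $n\beta\tau T=n\beta T^{3/4}$ in expectation.

## V. DISCUSSION

The proof uses only the mean and second moment of the gradient estimate, so it also shows how to tune the algorithm. Multiplying every rate by $\sqrt{2\tau}/N$ in (3) gives $\mathbb E\,R(j,k)\le2\beta N\sqrt{2T/\tau}$. This dependence on $T$ and $\tau$ is familiar from label-efficient prediction [13]. With $\tau=T^{-1/3}$, both the prediction regret and the cost of exploration are then $O(T^{2/3})$. As in [1], the term $\alpha'$ measures how well binned corrections can fit the true gains, and it may be linear in $T$.

## APPENDIX

### A. Lemma

**Lemma A.1:** Let $\eta_0\ge\eta_1\ge\dots\ge\eta_T>0$, where $\eta_0$ is a constant and $\eta_i$ is determined by the end of episode $i$. Then the corrections (2) satisfy (3).

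*Proof:* Put

$$M_i=\sum_{t\le i}(g_t-d_t),\qquad \Psi_i=\frac{\eta_i}{4}\big(S_i^2+M_i^2\big)-\sum_{t\le i}\delta_tg_t,\qquad \Psi_0=0.$$

*The potential bounds the regret.* All residuals lie in $[-\beta,\beta]$, so some best competitor $u$ does too. The definition of $s_{i,a}$ gives $|z_{i,a}-\delta_i|=s_{i,a}(z_{i,a}-\delta_i)$, while $|z_{i,a}-u|\ge s_{i,a}(z_{i,a}-u)$. Subtract and sum. On every outcome,

$$R(j,k)\le\sum_{i=1}^Tg_i(u-\delta_i)=uS_T+uM_T-\sum_{i=1}^T\delta_ig_i\le\frac{2\beta^2}{\eta_T}+\Psi_T, \tag{5}$$

where the last step applies $uw\le u^2/\eta_T+\eta_Tw^2/4$ to $w=S_T$ and $w=M_T$.

*The potential grows slowly.* Use $\eta_i\le\eta_{i-1}$ and $\delta_i=\eta_{i-1}S_{i-1}/2$, and expand the two squares:

$$\Psi_i-\Psi_{i-1}\le\frac{\eta_{i-1}}4\Big[d_i^2+(g_i-d_i)^2+2(M_{i-1}-S_{i-1})(g_i-d_i)\Big].$$

Under $\mathbb E_i$, the only random quantity on the right is $d_i$, which is bounded and has mean $g_i$. The third term therefore has mean zero. The mean of the second is the variance of $d_i$, which is at most $\mathbb E_i\,d_i^2$. Hence

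$$\mathbb E[\Psi_i-\Psi_{i-1}]\le\tfrac12\,\mathbb E\big[\eta_{i-1}d_i^2\big].$$

Summing over $i$ and taking expectations in (5) gives (3). ∎

### B. Proof of Theorem 4.2

Fix an episode and write $x=x^i$ and $w=\pi(\hat I)$. Then

$$\begin{aligned}
v(x,I)-v(w,I)&=\big[v(x,\hat I)-v(w,\hat I)\big]+\big[v(x,I-\hat I)-v(w,I-\hat I)\big]\\
&\le(1-\gamma)\,v(\pi^*(\hat I),\hat I)+\sum_{j,a}\big|I_{i,j,a}-\hat I_{i,j,a}\big| .
\end{aligned}$$

The bound on the first bracket uses the optimality of $\pi^*(\hat I)$ and the assumption on $\pi$. In the second bracket, entries shared by the two paths cancel, and every other entry appears at most once. Summed over episodes, the absolute errors equal $R+\bar L$. Take expectations. ∎

### C. Variants of the Update

The proofs above do not depend on this section. Let $\tau=T^{-1/4}\le1/2$, which includes the range used in [1], and let $B$ be the right side of (4).

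*1) Counter-based rate:* Run on the weighted losses of all candidates, [1, Alg. 2] produces (2) with $\eta_i=\beta/(2\sqrt{c_i})$, where $c_i=1+\sum_{t\le i}|A_t|$. No prediction depends on $\eta_T$, so we may replace it by $\eta_{T-1}\ge\beta/(2\sqrt{NT})$. In the $m$-th episode with $A_i\ne\emptyset$ we have $c_{i-1}\ge m$. Thus $\sum_i\eta_{i-1}|A_i|\le\beta N\sqrt T$, and (1) and (3) give

$$\mathbb E\,R(j,k)\le4\beta\sqrt{NT}+\tfrac12\beta N^2T^{3/4}.$$

For $N\ge2$ this is at most $B$, because $4\sqrt N\le N^2+2\le(N^2/2+1)T^{1/4}$. For $N=1$ we have $d_i^2=|A_i|$, and (3) gives $\tfrac92\beta\sqrt T\le B$.

*2) Rescaled losses:* One may multiply the weighted losses by $\tau/N$, so that no weight exceeds 1. This amounts to multiplying the rates of Section III-C by $\tau/N$, and (3) gives $2\beta NT^{3/4}+\beta N\sqrt T$. For $N\ge2$ this is at most $B$, because

$$(N-1)^2T^{3/4}+NT^{1/4}\ge2(N-1)\sqrt{NT}\ge N\sqrt T.$$

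For $N=1$ we have $d_i^2\le1$, and (3) gives $2\beta T^{3/4}+\beta T^{1/4}=B$.

*3) Full information:* When $d_i=g_i$, the proof of Lemma A.1 needs no expectations and gives $R(j,k)\le(N^2+2)\beta\sqrt T$. We do not claim the intermediate bound $\beta(N\sqrt T+1)$ of [1, Thm. 4.1], which fails for (2) with $\eta_i=\beta/\sqrt i$. Indeed, take $T=2$ and $N=4$, with all candidates in one bin and all residuals zero. Then $\delta_2=-2\beta$, and the regret is $8\beta>\beta(4\sqrt2+1)$.

*4) No weights:* Suppose that $d_i$ is the unweighted sign at the visited candidate. Take $n=b=\beta=1$ and $N=3$, with $\tilde I=(\tfrac12,0,0)$ and $I=(0,1,1)$ in every episode. The planner $\pi^*$ always chooses candidate 1. So $S_i$ takes steps $\pm1$, and from a positive value it steps down with probability at least $1-\tau\ge1/2$.

It follows that $\mathbb E\,(S_i^+)^2$ increases by at most 1 per episode. Hence $\mathbb E\,S_i\le\sqrt i$, and $\mathbb E\,\delta_i\le1/2$ for any deterministic rates $\eta_i\le1/\sqrt i$. The loss in episode $i$ is

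$$|\delta_i+\tfrac12|+2|1-\delta_i|\ge\tfrac52-\delta_i,$$

whereas the competitor $u=1$ loses $\tfrac32$. Therefore $\mathbb E\,R\ge T/2$, and the weights used in [1, Sec. IV-B] cannot be dropped.
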